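# Weak separation in any dimension: sharp risk of the MLE in two-component Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feller, Greif, Ho, Miratrix and Pillai found, up to logarithmic factors, the worst-case rate of the MLE in a univariate two-component Gaussian mixture with a fixed, known mixing proportion. We replace these rates by finite-sample bounds with no logarithmic factors. The bounds hold at every bounded separation, in every dimension $d\le n/C$, and uniformly as the mixing proportion approaches one half. The common covariance matrix may be known or entirely unknown, and matching lower bounds hold for all estimators. The risk has two parts: the error up to sign, which depends on the dimension, and the cost of choosing the wrong sign, which does not. When the second part dominates, the MLE is asymptotically minimax, including the constant. In one dimension we also find the exact worst-case constant of the MLE in all four regimes studied by Feller et al.

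## 1 Introduction

Maximum likelihood converges slowly in a Gaussian mixture whose components nearly coincide. This matters in principal stratification, where the components are latent subgroups, randomization identifies their proportions, and their means determine the causal effects. With this application in mind, Feller et al. (2019) studied the case $d=1$ of the model

$$
Y_i\overset{\text{iid}}{\sim}\pi N(-\delta,\Sigma)+(1-\pi)N(c\delta,\Sigma)\ \text{ on }\mathbb R^d,\qquad c=\frac{\pi}{1-\pi}. \tag{1.1}
$$

The proportion $\pi\le1/2$ is known, and so is the overall mean, which is set to zero. The component means differ by $(1+c)\delta$.

For fixed $\pi$, their Theorems 2.1 and 2.2 place the worst-case error of the MLE between multiples of $n^{-\alpha}$ and $(\log n/n)^{\alpha}$. If $\pi<1/2$, then $\alpha=1/6$. If $\pi=1/2$, only $|\delta|$ is identified, and $\alpha$ is $1/4$ for known variance and $1/8$ for unknown variance.

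These theorems do not say whether the logarithm is needed, or how the rate changes when $\pi$ is close to $1/2$. The second question is practical, since their main application has $\pi=0.45$. They also suggest using several outcomes to increase the separation. To assess that suggestion, one needs to know how the risk depends on both the separation and the dimension.

### 1.1 Main contributions

We measure imbalance by
$$\gamma=1-c=\frac{1-2\pi}{1-\pi}.$$
We show that the worst-case error of the MLE, up to the sign of $\delta$, has the exact order

$$
\Big(\frac dn\Big)^{1/4}\quad(\Sigma\text{ known}),\qquad\quad
\min\Big\{\Big(\frac dn\Big)^{1/8},\Big(\frac d{n\gamma^2}\Big)^{1/6}\Big\}\quad(\Sigma\text{ unknown}).
$$

Estimating the sign adds $\min\{1,(n\gamma^2)^{-1/6}\}$ in both settings. These orders follow from bounds at each separation (Theorems 2.1 and 2.2), whose constants do not depend on $n$, $d$ or $\gamma$.

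We then compute the limiting probability of a sign error and the exact asymptotic risks (Theorems 3.1 and 3.2). For example, take $\Sigma$ known, $\pi<1/2$ fixed and $d=o(n^{1/3})$. Then the worst-case risk of the MLE and the minimax risk are both asymptotic to $K\{6/(nc^2\gamma^2)\}^{1/6}$, for an explicit $K\approx0.512$.

The usual proof converts a Hellinger rate for the fitted density into a rate for the parameters. That route loses powers of $d$ in two places.

First, an unknown covariance makes the Hellinger error of order $d/\sqrt n$. We avoid this by profiling the likelihood exactly, which leaves a model with $d+1$ parameters.

Second, even a Hellinger error of $\sqrt{d/n}$ determines the sign only at separations above $(d/(n\gamma^2))^{1/6}$. We instead compare the two modes of the likelihood directly. Once each observation is fixed up to sign, the height of a mode is a convex function of the $n$ signs, so it concentrates at a scale that does not involve $d$.

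**Paper plan.** Section 2 gives the finite-sample bounds, and Section 3 the exact constants. Section 4 discusses their scope. All proofs are in Appendix A.

**Notation.** We fix $\pi_0\in(0,1/2)$ and $R\ge1$, and assume $\pi\in[\pi_0,1/2]$ throughout. Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\pi_0$ and $R$. We write $\|\cdot\|$ for the Euclidean and operator norms, and put
$$\|x\|_\Sigma=\|\Sigma^{-1/2}x\|,\qquad \operatorname{dist}_\Sigma(x,\pm\delta)=\min\{\|x-\delta\|_\Sigma,\|x+\delta\|_\Sigma\}.$$
The squared Hellinger distance is $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$, and $\Phi$ is the standard normal distribution function.

Let $B$ equal $-1$ with probability $\pi$ and $c$ otherwise. Then (1.1) is the law of $B\delta+\Sigma^{1/2}Z$, with $Z$ an independent standard normal vector. The variable $B$ has mean zero and cumulants
$$\kappa_2=c,\qquad\kappa_3=-c\gamma,\qquad\kappa_4=c(1-4c+c^2).$$

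### 1.2 Related literature and previous work

Rates for mixtures with merging components go back to Chen (1995); see also Heinrich and Kahn (2018) and Wu and Yang (2020). Three lines of work are closest to ours.

First, several papers study likelihood methods for two components. Manole and Ho (2020) extend the theorems of Feller et al. to unequal variances, for $d=1$ and fixed $\pi$, again up to logarithms. They also raise the question of instance-specific rates. For $\pi=1/2$ and known covariance, Wu and Zhou (2019) find the minimax rate at each separation and show that EM attains it up to logarithms, which they remove when $d=1$. Weinberger and Bresler (2021) allow unequal weights, but their centers are $\pm\theta$, so the first moment is informative. In (1.1) it is not.

Second, minimax rates are known in neighboring models with free weights. For two components with known covariance, Doss et al. (2023) obtain the Wasserstein rate $(d/n)^{1/4}+n^{-1/6}$ by a moment method. For an unknown common covariance, Bui (2026) determines how the worst-case minimax rate depends on dimension. That paper uses mixtures with a fixed total covariance, as our lower bound does. In fixed dimension, Nguyen et al. (2026) obtain $\min\{n^{-1/8},n^{-1/2}s^{-3}\}$ at separation $s$ with a moment estimator. We do not claim these special cases as new minimax orders. Our contributions are the sharp analysis of the MLE, the joint dependence on dimension, separation and imbalance, and the exact constants.

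Third, we use several established ideas. Comparing mixtures through the moments of their projections follows Wu and Yang (2020) and Doss et al. (2023). Davis, Díaz and Wang (2021) connect the classification likelihood under unknown covariance to projection pursuit, and Lemma A.1 is an analogue for the mixture likelihood. Rotnitzky et al. (2000) derive limit laws of the MLE at points of singular information, and the expansion behind Theorem 3.2 is of their type. The chaining and peeling arguments are standard (van de Geer, 2000).

## 2 Risk of the MLE: Phase transitions

The MLE is any measurable global maximizer of the likelihood over $\delta\in\mathbb R^d$ and, if $\Sigma$ is unknown, over all positive definite $\Sigma$. It exists almost surely when $n\ge 2d+4$ (Lemma A.1), and it uses no bound on the parameters. Put

$$
J(t)=\begin{cases}t&\text{if }\Sigma\text{ is known},\\ t^2(\gamma+t)&\text{if }\Sigma\text{ is unknown}.\end{cases}
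$$

For $s\ge0$, let $\rho_n(s)$ be the positive solution of

$$\rho\,J(s+\rho)=\sqrt{d/n}. \tag{2.1}$$

Our lower bounds hold on the thin shell
$$\mathcal S(s)=\{(\delta,\Sigma):\ s\le\|\delta\|_\Sigma\le s+\rho_n(s)\},$$
in which $\Sigma$ is held fixed if it is known. Infima are over all estimators.

### 2.1 Known covariance setting

In this setting
$$\rho_n(s)\asymp\min\Big\{\Big(\frac dn\Big)^{1/4},\ \frac{\sqrt{d/n}}{s}\Big\}.$$

**Theorem 2.1.** *Let $\Sigma$ be known. There is a constant $C$ such that the following hold for all $n\ge Cd$, $\pi\in[\pi_0,1/2]$ and $s\in[0,R]$.*

*(a) (Upper bounds) If $\|\delta\|_\Sigma=s$, then*
$$
\{\mathbb E\operatorname{dist}_\Sigma(\hat\delta,\pm\delta)^2\}^{1/2}\le C\rho_n(s),\qquad
\{\mathbb E\|\hat\delta-\delta\|_\Sigma^2\}^{1/2}\le C\big\{\rho_n(s)+s\,e^{-n\gamma^2s^6/C}\big\}.
$$

*(b) (Lower bounds)*
$$
\inf_{\tilde\delta}\sup_{\mathcal S(s)}\mathbb E\operatorname{dist}_\Sigma(\tilde\delta,\pm\delta)\ge\frac{\rho_n(s)}C,\qquad
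\inf_{\tilde\delta}\sup_{\mathcal S(s)}\mathbb E\|\tilde\delta-\delta\|_\Sigma\ge\frac1C\big\{\rho_n(s)+s\,e^{-Cn\gamma^2s^6}\big\}.
$$

Since $\rho_n$ is decreasing and at most one, the bounds in (a) hold throughout $\mathcal S(s)$ with a larger constant. So the MLE matches any estimator that is told the shell, up to the constants in front and in the exponent.

### 2.2 Unknown common covariance setting

In this setting
$$\rho_n(s)\asymp\min\Big\{\Big(\frac dn\Big)^{1/8},\ \Big(\frac d{n\gamma^2}\Big)^{1/6},\ \frac{\sqrt{d/n}}{s^2(\gamma+s)}\Big\}.$$

**Theorem 2.2.** *Let $\Sigma$ be unknown. Then both parts of Theorem 2.1 hold with this $\rho_n$, under the same conditions on $n$, $d$, $\pi$ and $s$. In addition, if $\|\delta\|_\Sigma=s$, then*
$$\mathbb E\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le C\rho_n(s)\{s+\rho_n(s)\},$$
*and the minimax risk over $\mathcal S(s)$ for this loss is at least $\rho_n(s)\{s+\rho_n(s)\}/C$.*

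The model has of order $d^2$ parameters, yet $n\ge Cd$ observations suffice. No condition on the eigenvalues of $\Sigma$ is needed.

### 2.3 Worst-case rates

**Corollary 2.3.** *Let $n\ge Cd$. Over $\|\delta\|_\Sigma\le R$, the maximal risk of the MLE and the minimax risk both have the following orders.*

| Loss | $\Sigma$ known | $\Sigma$ unknown |
|---|---|---|
| Error up to sign | $r_K=(d/n)^{1/4}$ | $r_U=\min\{(d/n)^{1/8},(d/(n\gamma^2))^{1/6}\}$ |
| Error including sign | $r_K+\min\{1,(n\gamma^2)^{-1/6}\}$ | $r_U+\min\{1,(n\gamma^2)^{-1/6}\}$ |
| Covariance error | not applicable | $r_U^2$ |

Setting $d=1$ and fixing $\pi$ recovers all four rates of Feller et al., without logarithms. Their MLE is restricted to a compact set. If the limiting parameter is interior to that set, then on their shrinking neighborhoods the restriction is inactive outside an event of exponentially small probability (Proposition A.6).

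The corollary also locates two transitions. With unknown covariance, the symmetric rate persists for all $\gamma\lesssim(d/n)^{1/8}$, so it governs a wide range of proportions around $1/2$. For fixed $\pi<1/2$, the rate is $n^{-1/6}+(d/n)^{1/4}$ with known covariance and $(d/n)^{1/6}$ with unknown covariance. Thus the equality of these two rates found by Feller et al. holds only in bounded dimension among sequences with $d=o(n)$. With known covariance, up to $n^{1/3}$ outcomes can be used without changing the rate.

## 3 Sign errors and exact constants

Feller et al. approximate the probability of a sign error by sample moments and check the approximation by simulation. We now derive its limit. A sign error is the event $\hat\delta^\top\Sigma^{-1}\delta<0$. When $\kappa_j\neq0$, define
$$\zeta_{n,j}=\Big(\frac{j!}{n\kappa_j^2}\Big)^{1/(2j)}.$$

**Theorem 3.1.** *Let $d$ and $\pi$ depend on $n$, with $n\gamma^2\to\infty$. Assume $d^3\gamma^4/n\to0$ if $\Sigma$ is known, and $nd^3\gamma^8\to0$ if $\Sigma$ is unknown.*

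*(a) If $(\|\delta\|_\Sigma/\zeta_{n,3})^3\to\tau\in(0,\infty)$, the probability of a sign error tends to $\Phi(-\tau)$.*

*(b) Let $K=2\max_{\tau>0}\tau^{1/3}\Phi(-\tau)\approx0.512$. Then*
$$
\sup_{\|\delta\|_\Sigma\le R}\mathbb E\|\hat\delta-\delta\|_\Sigma\ \sim\ \inf_{\tilde\delta}\sup_{\|\delta\|_\Sigma\le R}\mathbb E\|\tilde\delta-\delta\|_\Sigma\ \sim\ K\zeta_{n,3}.
$$

The assumptions say exactly that the sign term in Corollary 2.3 tends to zero and dominates the other term. The proof of (a) shows that, with probability tending to one, the MLE picks the same sign as the likelihood ratio test that is given $\Sigma$ and the unordered pair $\{\delta,-\delta\}$.

Theorem 3.1 covers the asymmetric regime of Feller et al. with known variance. The next result gives the constant for the MLE of $\delta$ in their other three regimes.

**Theorem 3.2.** *Let $d=1$ and fix $\pi$. Define $j$, the loss $\mathcal L$ and the function $T$ as follows.*

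- *For known variance and $\pi=1/2$: $j=2$, $\mathcal L=\operatorname{dist}_\Sigma(\hat\delta,\pm\delta)$ and $T(x)=\max(x,0)^{1/2}$.*
- *For unknown variance and $\pi<1/2$: $j=3$, $\mathcal L=\|\hat\delta-\delta\|_\Sigma$ and $T$ is the real cube root.*
- *For unknown variance and $\pi=1/2$: $j=4$, $\mathcal L=\operatorname{dist}_\Sigma(\hat\delta,\pm\delta)$ and $T(x)=\max(x,0)^{1/4}$.*

*Then, for $p\in\{1,2\}$ and $Z\sim N(0,1)$,*
$$
\lim_{n\to\infty}\ \zeta_{n,j}^{-p}\sup_{\|\delta\|_\Sigma\le R}\mathbb E\mathcal L^p=\sup_{\tau\ge0}\mathbb E\big|T(\tau+Z)-\tau^{1/j}\big|^p .
$$

## 4 Discussion

In model (1.1), the slow convergence under weak separation comes from the model and not from the choice of estimator. The bounds also show what additional outcomes cost. With unknown covariance, estimating $\delta$ to a small fraction of its length $s$ takes on the order of
$$\frac{d}{s^6(\gamma+s)^2}+\frac1{\gamma^2s^6}$$
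observations. With known covariance, the first term becomes $d/s^4$. Additional outcomes help when the increase in $s$ outweighs the increase in $d$ in this expression.

Like Feller et al., we treat $\pi$ and the overall mean as known and the separation as bounded. We do not cover $\pi\to0$ or unequal covariances. Theorem 3.2 describes the MLE and does not assert that its constants are minimax. Finally, the results concern the global maximizer of the likelihood, which may be hard to compute when $d$ is large.

## References

- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Bui, Q. D. (2026). Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146.
- Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23, 221–233.
- Davis, D., Díaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.
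- Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51, 62–95.
- Feller, A., Greif, E., Ho, N., Miratrix, L. and Pillai, N. (2019). Weak separation in mixture models and implications for principal stratification. arXiv:1602.06595 (first version 2016).
- Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2844–2870.
- Manole, T. and Ho, N. (2020). Uniform convergence rates for maximum likelihood estimation under two-component Gaussian mixture models. arXiv:2006.00704.
- Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.
- Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* 6, 243–284.
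- Talagrand, M. (1988). An isoperimetric theorem on the cube and the Kintchine–Kahane inequalities. *Proc. Amer. Math. Soc.* 104, 905–909.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Weinberger, N. and Bresler, G. (2021). The EM algorithm is adaptively-optimal for unbalanced symmetric Gaussian mixtures. arXiv:2103.15653.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.
- Wu, Y. and Zhou, H. H. (2019). Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. arXiv:1908.10935.

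## Appendix A: Proofs

We treat the two settings together. Denote the true parameter by $(\delta_0,\Sigma_0)$, with $s=\|\delta_0\|_{\Sigma_0}\le R$. Let $P$ be the law of one observation and $P_n$ the empirical measure. We write $\|\cdot\|_p$, $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ for the $L^p$, sub-exponential and sub-Gaussian norms, taken under $P$ unless stated otherwise. Put
$$\nu=\gamma s^3,\qquad N=n\nu^2,\qquad\epsilon_\xi=\sqrt{(d+\xi)/n}\quad(\xi\ge0).$$

The MLE is equivariant under invertible linear maps, and the losses are invariant. We may therefore assume that $\Sigma_0=I$ in the known setting, and that $\Sigma_0+c\delta_0\delta_0^\top=I$ in the unknown setting. Then $\delta_0=au_0$ for a unit vector $u_0$, where $a=s$ or $a=s/\sqrt{1+cs^2}$ respectively. In both settings $a\asymp s$ and $\|\cdot\|_{\Sigma_0}\asymp\|\cdot\|$.

Let $\hat\Gamma=n^{-1}\sum_iY_iY_i^\top$ and $\hat\Gamma_u=u^\top\hat\Gamma u$. The observations are uniformly sub-Gaussian, so (Vershynin, 2018, Theorem 4.6.1)
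$$\mathbb P\{\|\hat\Gamma-\mathbb E\hat\Gamma\|>C(\epsilon_\xi+\epsilon_\xi^2)\}\le2e^{-\xi}. \tag{A.1}$$

Let $\rho(s,r)$ be the positive solution of $\rho J(s+\rho)=r$, so that $\rho_n(s)=\rho(s,\epsilon_0)$. For $A\ge1$ we have $J(At)\le A^3J(t)$ and $\rho(s,Ar)\le A\rho(s,r)$.

### A.1 Reduction to one projection

Define $k(t,q)=\log\mathbb E\exp(tB-qB^2/2)$, and let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. The density of (1.1) is
$$\phi_\Sigma(y)\exp k(\delta^\top\Sigma^{-1}y,\ \delta^\top\Sigma^{-1}\delta).$$

Let $\theta=(u,m,\lambda)$, with $u$ a unit vector and $m,\lambda$ real. In the unknown setting put $v=1+\lambda-cm^2$ and require $v>0$. In the known setting fix $\lambda=0$ and put $v=1$. Let $Q_\theta$ be the law under which $u^\top Y\sim mB+\sqrt vZ$ and the projection of $Y$ on $u^\perp$ is an independent standard normal vector. Its log-density with respect to $N(0,I)$ is $\ell_\theta(y)=F(u^\top y;m,\lambda)$, where
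$$F(x;m,\lambda)=k\Big(\frac{mx}v,\frac{m^2}v\Big)-\frac12\log v+\frac{x^2}2\Big(1-\frac1v\Big). \tag{A.2}$$

We have $P=Q_{\theta_0}$ for $\theta_0=(u_0,a,0)$. The reflected parameter $\bar\theta=(u,-m,\lambda)$ satisfies $\ell_{\bar\theta}(y)=\ell_\theta(-y)$. Write $\bar P=Q_{\bar\theta_0}$.

Let $\Psi(x)=x-1-\log x\ge0$. Set $\operatorname{pen}(u)=\Psi(\hat\Gamma_u)/2$ in the unknown setting and $\operatorname{pen}(u)=0$ in the known setting. Define
$$L(\theta)=P_n\ell_\theta-\operatorname{pen}(u).$$

**Lemma A.1.** *Let $n\ge2d+4$.*

*(a) The MLE exists almost surely, and $\|\hat\delta\|^2\lesssim\|\hat\Gamma\|$. In the unknown setting, $\hat\Sigma\preceq\hat\Gamma$.*

*(b) Each MLE corresponds to a maximizer $\hat\theta$ of $L$ with $\hat u^\top u_0\ge0$. In the known setting $\hat\delta=\hat m\hat u$. In the unknown setting, with $z=\hat\Gamma\hat u/\hat\Gamma_{\hat u}$,*
$$\hat\delta=\hat mz,\qquad\hat\Sigma+c\hat\delta\hat\delta^\top=\hat\Gamma+(1+\hat\lambda-\hat\Gamma_{\hat u})zz^\top. \tag{A.3}$$

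*(c) There is a constant $C_0$ such that, with probability at least $1-Ce^{-n/C}$, we have $I/C_0\preceq\hat\Gamma\preceq C_0I$ and*
$$\hat\theta\in\mathcal K:=\{\theta:\ |m|\le C_0,\ \lambda\le C_0,\ v\ge1/C_0\}.$$

*Proof.* (a) Let $\mathbf Y$ be the $n\times d$ data matrix. The likelihood is a fixed convex combination of the regression likelihoods $\prod_i\phi_\Sigma(Y_i-b_i\delta)$, for $b\in\{-1,c\}^n$. Each residual covariance
$$S_b=n^{-1}\mathbf Y^\top(I-bb^\top/\|b\|^2)\mathbf Y$$
is almost surely positive definite. So each regression likelihood tends to zero as the parameter leaves compact sets, and a maximizer exists.

Let $w_b$ be the posterior probability of $b$ at the maximizer. The score equation for $\delta$ is
$$\hat\delta=\frac{\sum_bw_b\mathbf Y^\top b}{\sum_bw_b\|b\|^2}.$$
Since $nc^2\le\|b\|^2\le n$, it gives $\|\hat\delta\|\le c^{-2}\|\hat\Gamma\|^{1/2}$. The score equation for $\Sigma$ is
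$$\hat\Sigma=\frac1n\sum_bw_b(\mathbf Y-b\hat\delta^\top)^\top(\mathbf Y-b\hat\delta^\top)=\hat\Gamma-\frac1n\sum_bw_b\|b\|^2\,\hat\delta\hat\delta^\top.$$
Hence $\sum_bw_bS_b\preceq\hat\Sigma\preceq\hat\Gamma$.

(b) The known setting is immediate. In the unknown setting, every pair $(\delta,\Sigma)$ can be written with $\delta=m\Sigma u/v$, where $\|u\|=1$ and $v=u^\top\Sigma u$. Its average log-likelihood is then
$$P_n\log\phi_\Sigma+P_nk(mu^\top y/v,\ m^2/v).$$

Fix $(u,m,v)$. Factor $\phi_\Sigma$ into the marginal density of $u^\top y$ and the Gaussian regression of the other coordinates on $u^\top y$. The regression coefficients and residual covariance are unconstrained, so their optimal values are those of $\hat\Gamma$. The unique optimum is therefore $\Sigma=\hat\Gamma+(v-\hat\Gamma_u)zz^\top$, with $z=\hat\Gamma u/\hat\Gamma_u$. It satisfies $\Sigma u=vz$, which gives (A.3). The maximal value is
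$$P_n\log\phi_{\hat\Gamma}-\tfrac12\Psi(\hat\Gamma_u/v)+P_nk(mu^\top y/v,m^2/v)=P_n\log\phi_{\hat\Gamma}+L(\theta),$$
because $\Psi(\hat\Gamma_u/v)-\Psi(\hat\Gamma_u)=\hat\Gamma_u(1/v-1)+\log v$. Replacing $(u,m)$ by $(-u,-m)$ changes nothing, so we may take $\hat u^\top u_0\ge0$.

(c) Write $\mathbf Y=\mathbf B\delta_0^\top+\mathbf Z\Sigma_0^{1/2}$ and condition on the labels $\mathbf B$. Let $\Pi_b$ project onto an $(n-2)$-dimensional subspace orthogonal to $b$ and $\mathbf B$. Then
$$nS_b\succeq\Sigma_0^{1/2}\mathbf Z^\top\Pi_b\mathbf Z\Sigma_0^{1/2}.$$
For a fixed unit vector $w$, the lower tail of $\chi^2_{n-2}$ gives $\mathbb P(\|\Pi_b\mathbf Zw\|\le4\eta\sqrt n)\le(C\eta)^{n-2}$. Take a union bound over all $b$ and over an $\eta$-net of the sphere. Since $n-2-d\ge n/2$, the total is at most
$$2^n(3/\eta)^d(C\eta)^{n-2}\le e^{-n}$$
for a small absolute constant $\eta$.

Also $\|\mathbf Z\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$. Outside these two exceptional events, $\|\Pi_b\mathbf Zw\|\ge\eta\sqrt n$ for all $b$ and all unit $w$, so $S_b\succeq\eta^2\Sigma_0$ for all $b$. The claim now follows from $S_b\preceq\hat\Gamma$, the bounds in the proof of (a), and (A.1) with $\xi=n$. Here we use $\hat m=\hat u^\top\hat\delta$ and, in the unknown setting, $\hat v=\hat u^\top\hat\Sigma\hat u$. ∎

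We enlarge $C_0$ so that $\mathcal K$ contains $\theta_0$ for all $s\le R+1$. The constraints on $(m,\lambda)$ in $\mathcal K$ define a compact convex set.

### A.2 Expansions of the likelihood

Let $H_j$ be the Hermite polynomials, normalized by $\mathbb EH_j(Z)^2=j!$ and with leading coefficient one. Call a smooth function of $(x,m,\lambda,c)$ *tame* if it and each of its partial derivatives are bounded by a polynomial in $|x|$, uniformly over bounded $(m,\lambda)$ and over $\pi\in[\pi_0,1/2]$.

**Lemma A.2.** *On $\mathcal K$ there are tame functions $A$ and $G$ such that*
$$F=m^2G\quad(\text{known}),\qquad F=\lambda A+\frac{\kappa_3}6m^3H_3(x)+m^4G\quad(\text{unknown}). \tag{A.4}$$
*At $m=\lambda=0$ we have $G=\kappa_2H_2/2$ in the known setting, and $A=H_2/2$, $G=\kappa_4H_4/24$ in the unknown setting.*

*Let $\theta,\theta'\in\mathcal K$ satisfy $|m|,|m'|\le t$ and $|\lambda|,|\lambda'|\le l$. Then, under any law $Q_{\theta''}$ with $\theta''\in\mathcal K$,*
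$$
\begin{aligned}
\|\ell_\theta-\ell_{\theta'}\|_4&\lesssim\{tJ(t)+l\}\|u-u'\|+\{J(t)+l\}|m-m'|+|\lambda-\lambda'|,\\
\|\ell_\theta-\ell_{\theta'}\|_{\psi_1}&\lesssim\|u-u'\|+|m-m'|+|\lambda-\lambda'|.
\end{aligned}\tag{A.5}
$$

*Proof.* Multiply $F$ by a smooth function of $v$ that equals one for $v\ge1/(2C_0)$ and zero for $v\le1/(4C_0)$. This leaves $F$ unchanged on $\mathcal K$ and extends it to all $(m,\lambda)$. The extension is tame, because $\log(e^{x_1}+e^{x_2})$ has bounded derivatives of every positive order.

At $\lambda=0$, the characteristic function of $u^\top Y$ under $Q_\theta$ is $e^{-\omega^2/2}\,\mathbb Ee^{i\omega mB}$ in the known setting. In the unknown setting it has the extra factor $e^{cm^2\omega^2/2}$, which cancels the second cumulant. Differentiating the inversion formula at $m=0$ and taking logarithms gives, for fixed $x$,
$$
F(x;m,0)=\begin{cases}\kappa_2m^2H_2/2+\kappa_3m^3H_3/6+O(m^4)&(\text{known}),\\ \kappa_3m^3H_3/6+\kappa_4m^4H_4/24+O(m^5)&(\text{unknown}).\end{cases} \tag{A.6}
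$$
Taylor's formula with integral remainder gives (A.4), with $A=\int_0^1(\partial_\lambda F)(x;m,r\lambda)\,dr$. The value of $A$ at the origin follows from (A.2).

By (A.4), the derivatives $\partial_xF$, $\partial_mF$ and $\partial_\lambda F$ are bounded by a fixed polynomial in $|x|$ times $tJ(t)+l$, $J(t)+l$ and $1$ respectively. By (A.2), we also have $|\partial_xF|\lesssim1+|x|$ and $|\partial_mF|+|\partial_\lambda F|\lesssim1+x^2$ on $\mathcal K$.

Integrate the derivative of $F(u^\top y;m,\lambda)$ along the segment from $\theta$ to $\theta'$, on which $\|u\|\le1$. The variables $w^\top Y$ with $\|w\|\le1$ are uniformly sub-Gaussian. Hölder's inequality therefore gives the first bound in (A.5). The second follows from $\|X_1X_2\|_{\psi_1}\le\|X_1\|_{\psi_2}\|X_2\|_{\psi_2}$. ∎

The sign of $\delta$ enters only through the odd part
$$f_\theta(y)=\tfrac12\{\ell_\theta(y)-\ell_\theta(-y)\}.$$
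For $s>0$, define the norm $\|\theta\|_*=\|u\|+|m|/a+|\lambda|$ on $\mathbb R^{d+2}$, and let $U_\eta=\{\theta\in\mathcal K:\|\theta-\theta_0\|_*\le\eta\}$.

**Lemma A.3.** *We have $\|f_{\theta_0}\|_8\lesssim\nu$ and $\|f_{\theta_0}\|_{\psi_2}\lesssim\gamma s$. For $s>0$ and $\theta,\theta'\in U_{1/2}$,*
$$\|f_\theta-f_{\theta'}\|_8\lesssim\nu\|\theta-\theta'\|_*,\qquad\|f_\theta-f_{\theta'}\|_{\psi_2}\lesssim\gamma s\|\theta-\theta'\|_*.$$

*Proof.* Put $k_o(t,q)=\{k(t,q)-k(-t,q)\}/2$. Then $f_\theta(y)=k_o(\beta^\top y,q)$, where $\beta=mu/v$ and $q=m^2/v$. With $\sigma$ the logistic function,
$$\partial_tk=-1+(1+c)\,\sigma\big((1+c)t+(1-c^2)q/2-\log c\big).$$
The derivatives of $\sigma$ decay exponentially. So $\partial_tk$ and each of its derivatives in $(t,q,c)$ are bounded for $t\in\mathbb R$ and bounded $q$.

At $c=1$, the function $k_o$ vanishes identically. By the mean value theorem in $c$, it follows that $\partial_tk_o$, $\partial_t^3k_o$ and $\partial_q\partial_tk_o$ are all $O(\gamma)$. Moreover $\partial_tk_o$ is even in $t$, $\partial_tk_o(0,0)=\mathbb EB=0$, and $k_o(0,q)=0$. Hence
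$$|\partial_tk_o|\lesssim\gamma\min\{1,t^2+q\},\qquad|\partial_qk_o|\lesssim\gamma|t|.$$
Integrating in $t$ gives the bounds on $f_{\theta_0}$.

On $U_{1/2}$ we have $\|\beta\|\lesssim s$ and $q\lesssim s^2$. We also have $\|\beta-\beta'\|\lesssim s\|\theta-\theta'\|_*$ and $|q-q'|\lesssim s^2\|\theta-\theta'\|_*$. Integrate along the segment from $(\beta,q)$ to $(\beta',q')$. Using $t^2+q$ in the minimum gives the $L^8$ bound, and using $1$ gives the $\psi_2$ bound. ∎

### A.3 Proof of the upper bounds up to sign

Let $\mathcal K_+=\{\theta\in\mathcal K:u^\top u_0\ge0\}$. For $\theta\in\mathcal K_+$, define
$$\Delta_\theta=\big\||m|u-\delta_0\big\|,\qquad D(\theta)=|\lambda|+\Delta_\theta J(s+\Delta_\theta)+\nu\,\mathbf 1\{m<0\}.$$

**Lemma A.4.** *On $\mathcal K_+$ we have $D(\theta)\lesssim h(Q_\theta,P)$. Consequently $P(\ell_{\theta_0}-\ell_\theta)\gtrsim D(\theta)^2$.*

*Proof.* Write $h=h(Q_\theta,P)$, and let $w$ be a unit vector. The eighth moment of $w^\top Y$ is bounded under both laws. By Cauchy–Schwarz, its first four moments under the two laws differ by $O(h)$, and so do its first four cumulants.

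Put $x=mw^\top u$ and $x_0=w^\top\delta_0$. The third and fourth cumulants give
$$\gamma|x^3-x_0^3|+|\kappa_4|\,|x^4-x_0^4|\lesssim h.$$
In the known setting, the second cumulant gives $|x^2-x_0^2|\lesssim h$. In the unknown setting, it gives $|\lambda|\lesssim h$ on taking $w=u$.

Let $\Delta_\pm=\|mu\pm\delta_0\|$ and $M=\max(\Delta_-,\Delta_+)$. Then $\min(\Delta_-,\Delta_+)=\Delta_\theta$ and $M\asymp s+\Delta_\theta$. Choose $w$ with $|x\pm x_0|\ge\Delta_\pm/\sqrt2$ for both signs; the bisector of the smaller angle between the lines spanned by $mu\pm\delta_0$ has this property. Then $x^2+x_0^2\ge M^2/4$, and factoring gives
$$|x^2-x_0^2|\gtrsim\Delta_\theta M,\qquad|x^3-x_0^3|\gtrsim\Delta_-M^2,\qquad|x^4-x_0^4|\gtrsim\Delta_\theta M^3.$$

Since $\gamma+|\kappa_4|\ge3/8$ and $M\lesssim1$, we obtain $\Delta_\theta J(M)\lesssim h$ in both settings. If $m<0$, then $M\ge\Delta_-\ge a$, so $\nu\lesssim h$. The last claim holds because the Kullback–Leibler divergence is at least $2h^2$. ∎

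**Lemma A.5.** *Let $\mathcal T$ be a subset of a normed space of dimension at most $d+2$, contained in the unit ball around some $t_0\in\mathcal T$. Suppose $g_t(y)$ is continuous in $t$ and*
$$\|g_t-g_{t'}\|_4\le b_1\|t-t'\|,\qquad\|g_t-g_{t'}\|_{\psi_1}\le b_2\|t-t'\|.$$
*Then, with probability at least $1-e^{-\xi}$,*
$$\sup_{t\in\mathcal T}|(P_n-P)(g_t-g_{t_0})|\le C(b_1\epsilon_\xi+b_2\epsilon_\xi^2).$$

*Proof.* For any $g$ and integer $j\ge2$, Cauchy–Schwarz gives
$$P|g|^j\le\|g\|_4^2\,(P|g|^{2j-4})^{1/2}\le j!\,\|g\|_4^2\,(C\|g\|_{\psi_1})^{j-2}.$$
By Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), with probability at least $1-2e^{-y}$,
$$|(P_n-P)g|\le C\{\|g\|_4\sqrt{y/n}+\|g\|_{\psi_1}\,y/n\}. \tag{A.7}$$

Take $2^{-j}$-nets of $\mathcal T$ of cardinality at most $(3\cdot2^j)^{d+2}$, starting from $\{t_0\}$ at $j=0$. Link each point of the $j$th net to a nearest point of the previous one. Apply (A.7) to every link at level $j\ge1$ with $y=\xi+Cjd$. For large $C$, the failure probabilities sum to at most $e^{-\xi}$. Along any chain the bounds sum to at most
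$$C\sum_{j\ge1}2^{-j}(\sqrt j\,b_1\epsilon_\xi+j\,b_2\epsilon_\xi^2).$$
Continuity extends the bound from the nets to $\mathcal T$. ∎

**Proposition A.6.** *Let $0\le\xi\le n$. With probability at least $1-Ce^{-\xi/C}$, the event of Lemma A.1(c) holds and*
$$D(\hat\theta)+\|\hat\Gamma-\mathbb E\hat\Gamma\|\le C\epsilon_\xi.$$

*Proof.* **Step 1 - Local fluctuations.** The function $D$ is bounded by a constant on $\mathcal K_+$. Fix $0<r\lesssim1$ and let $\rho=\rho(s,r)\lesssim1$. If $D(\theta)\le r$, then $\Delta_\theta\le\rho$, and so
$$\big||m|-a\big|\le\rho,\qquad\|u-u_0\|\le\min\Big\{2,\frac{2\rho}a\Big\}\lesssim\frac\rho{s+\rho},\qquad|\lambda|\le r.$$

Consider the norm $\|u\|(s+\rho)/\rho+|m|/\rho+|\lambda|/r$. In this norm, the part of $\{D\le r\}$ with $m\ge0$ lies within distance $C$ of $\theta_0$, and the part with $m<0$ lies within distance $C$ of $\bar\theta_0$. Use (A.5) with $t=s+\rho$ and $l=r$, and recall that $\rho J(s+\rho)=r$. It shows that Lemma A.5 applies to each part together with its center, with $b_1\lesssim r$ and $b_2\lesssim1$.

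If the second part is nonempty, then $\nu\le r$. In that case Lemma A.3 and (A.7) control the remaining term $\ell_{\bar\theta_0}-\ell_{\theta_0}=-2f_{\theta_0}$. Thus, with probability at least $1-4e^{-y}$,
$$\sup_{D(\theta)\le r}(P_n-P)(\ell_\theta-\ell_{\theta_0})\le C(r\epsilon_y+\epsilon_y^2). \tag{A.8}$$

**Step 2 - Peeling.** Work on the events of Lemma A.1(c) and (A.1). There $\operatorname{pen}(u_0)\lesssim\epsilon_\xi^2$, because in the unknown setting $\mathbb E\hat\Gamma=I$ and $\hat\Gamma_{u_0}\ge1/C_0$. Since $L(\hat\theta)\ge L(\theta_0)$ and $\operatorname{pen}\ge0$, Lemma A.4 gives
$$D(\hat\theta)^2/C\le(P_n-P)(\ell_{\hat\theta}-\ell_{\theta_0})+C\epsilon_\xi^2.$$

Apply (A.8) with $r=2^j\epsilon_\xi$ and $y=\xi+j$, for all $j\ge1$ with $2^{j-1}\epsilon_\xi<\sup D$. The failure probabilities sum to at most $Ce^{-\xi}$, and $\epsilon_{\xi+j}^2\le(1+j)\epsilon_\xi^2$. If $2^{j-1}\epsilon_\xi<D(\hat\theta)\le2^j\epsilon_\xi$, we obtain
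$$4^j\lesssim2^j\sqrt{1+j}+1+j.$$
This bounds $j$ by a constant. ∎

We now deduce the moment bounds. Write $\rho_n=\rho_n(s)$, set $\operatorname{sgn}0=1$, and let
$$\hat\Delta=\|\hat\delta-\operatorname{sgn}(\hat m)\delta_0\|_{\Sigma_0}.$$
By (2.1), $n^{-1/2}\le\epsilon_0\lesssim\rho_n(s+\rho_n)\lesssim\rho_n$.

On the event of Proposition A.6 we have $\Delta_{\hat\theta}\le\rho(s,C\epsilon_\xi)\lesssim\sqrt{1+\xi}\,\rho_n$. In the unknown setting, (A.3) also gives
$$\|\hat\delta-\hat m\hat u\|\lesssim\epsilon_\xi,\qquad\|\hat\Sigma+c\hat\delta\hat\delta^\top-I\|\lesssim\epsilon_\xi.$$
Therefore, on this event,
$$\hat\Delta\lesssim\sqrt{1+\xi}\,\rho_n,\qquad\|\hat\Sigma-\Sigma_0\|\lesssim\epsilon_\xi+\hat\Delta(s+\hat\Delta)\lesssim(1+\xi)\rho_n(s+\rho_n).$$

Integrate these tail bounds over $\xi\le n$. The remaining event has probability at most $Ce^{-n/C}$. By Lemma A.1(a) and (A.1), every fixed moment of $\|\hat\delta\|$ and $\|\hat\Sigma\|$ is bounded, so by Cauchy–Schwarz this event contributes an exponentially small amount. Hence
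$$(\mathbb E\hat\Delta^4)^{1/4}\lesssim\rho_n,\qquad\mathbb E\|\hat\Sigma-\Sigma_0\|\lesssim\rho_n(s+\rho_n). \tag{A.9}$$
This proves the upper bounds in Theorems 2.1 and 2.2 for the error up to sign and for the covariance.

### A.4 Proof of the upper bounds for the sign

By the triangle inequality,
$$\big|\,\|\hat\delta-\delta_0\|_{\Sigma_0}-2s\,\mathbf 1\{\hat m<0\}\,\big|\le\hat\Delta. \tag{A.10}$$
It remains to control the event $\{\hat m<0\}$. Let $\Lambda=2\sum_if_{\theta_0}(Y_i)$ be the log-likelihood ratio of $P^n$ against $\bar P^n$.

**Proposition A.7.** *There is a constant $C_1\ge1$ with the following property. Let $s>0$, $0<\eta\le1/2$ and $\xi\ge0$ satisfy*
$$C_1\epsilon_\xi\le\eta\,sJ(s). \tag{A.11}$$
*Then, with probability at least $1-Ce^{-\xi/C}$,*
$$|\Lambda|>C_1\eta\sqrt{N(N+\xi)}\quad\Longrightarrow\quad\operatorname{sgn}\hat m=\operatorname{sgn}\Lambda.$$

*Proof.* **Step 1 - Two modes.** Let $U=U_\eta$ and $\bar U=\{\bar\theta:\theta\in U\}$. Then $m>0$ on $U$ and $m<0$ on $\bar U$. For large $C_1$, (A.11) implies $\xi\le n$. On the event of Proposition A.6,
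$$\Delta_{\hat\theta}\le C\epsilon_\xi/J(s)\le C\eta s/C_1,\qquad|\hat\lambda|\le C\eta/C_1.$$
Since $\|\hat u-u_0\|\le2\Delta_{\hat\theta}/a$ and $\big||\hat m|-a\big|\le\Delta_{\hat\theta}$, we have $\hat\theta\in U\cup\bar U$ once $C_1$ is large.

Regard $L$ as a function of the data as well, and define
$$M(\mathbf Y)=\max_{\theta\in U}\Big\{nL(\theta;\mathbf Y)-\sum_if_{\theta_0}(Y_i)\Big\},\qquad W=M(\mathbf Y)-M(-\mathbf Y).$$
Because $L(\bar\theta;\mathbf Y)=L(\theta;-\mathbf Y)$,
$$\max_UnL-\max_{\bar U}nL=\Lambda+W.$$
It therefore suffices to show that $|W|\lesssim\eta\sqrt{N(N+\xi)}$ with the stated probability.

**Step 2 - A Lipschitz constant.** Let
$$V^2=\sup_{\theta\in U}\sum_i(f_\theta-f_{\theta_0})^2(Y_i).$$
Apply Lemma A.5 to $g_\theta=(f_\theta-f_{\theta_0})^2$, with the norm $\|\cdot\|_*/\eta$. Factoring the difference of squares and using Lemma A.3, we may take $b_1\lesssim\eta^2\nu^2$ and $b_2\lesssim\eta^2\gamma^2s^2$. Also $Pg_\theta\lesssim\eta^2\nu^2$. So, with probability at least $1-e^{-\xi}$,
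$$V^2\lesssim n\eta^2(\nu^2+\nu^2\epsilon_\xi+\gamma^2s^2\epsilon_\xi^2)\lesssim\eta^2N.$$
The last inequality uses $\epsilon_\xi\le sJ(s)\lesssim s^2$.

**Step 3 - Concentration under a symmetric law.** Suppose for this step that the data are drawn from $S=(P+\bar P)/2$. We may write $Y_i=\varepsilon_iX_i$, where $X_i\sim S$ and the $\varepsilon_i$ are independent uniform signs. Condition on the $X_i$.

The even parts of $\ell_\theta(Y_i)$, the matrix $\hat\Gamma$ and the number $V$ do not depend on the signs. Hence
$$M(\mathbf Y)=\max_{\theta\in U}\Big\{\alpha_\theta+\sum_i\varepsilon_i(f_\theta-f_{\theta_0})(X_i)\Big\},$$
where $\alpha_\theta$ does not depend on the signs. The right side is a convex, $V$-Lipschitz function of $\varepsilon\in\mathbb R^n$.

By Talagrand's (1988) inequality, such a function of uniform signs deviates from its median by more than $t$ with probability at most $4e^{-t^2/(16V^2)}$. The variable $M(-\mathbf Y)$ has the same conditional law, and hence the same median. Therefore
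$$S^n(|W|>8V\sqrt y)\le8e^{-y}\qquad(y\ge0).$$

**Step 4 - Change of measure.** We have $dP/dS=1+\tanh f_{\theta_0}$. Since $f_{\theta_0}$ is odd and $S$ is symmetric, Lemma A.3 gives
$$\int(dP/dS)^2\,dS=1+P\tanh^2f_{\theta_0}\le1+C\nu^2.$$
By Cauchy–Schwarz,
$$P^n(|W|>8V\sqrt y)\le(8e^{-y+CN})^{1/2}.$$
Take $y=CN+2\xi$ and insert the bound on $V$ from Step 2. The constants in Steps 2–4 do not depend on $C_1$, so we may take $C_1$ larger than all of them. ∎

Lemma A.4 at $\bar\theta_0$ gives $h^2(P,\bar P)\ge\nu^2/C_2$ for some $C_2\ge1$. Fix $\eta=1/(2C_1C_2)$. By Markov's inequality,
$$\mathbb P(\Lambda\le2C_1\eta N)\le e^{C_1\eta N}\,\mathbb Ee^{-\Lambda/2}=e^{C_1\eta N}\{1-h^2(P,\bar P)\}^n\le e^{-N/(2C_2)}.$$

Let $C_3\ge1$ be a large constant, and suppose first that $\rho_n(s)\le s/C_3$. Then $\epsilon_0\le8sJ(s)/C_3$. Since also $\nu\lesssim sJ(s)$, condition (A.11) holds with $\xi=N/C_3$. Proposition A.7 and the last display give
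$$\mathbb P(\hat m<0)\le Ce^{-N/C}.$$
If instead $\rho_n(s)>s/C_3$, then $2s\lesssim\rho_n(s)$. In both cases, (A.9) and (A.10) give the remaining upper bound in Theorems 2.1 and 2.2. ∎

### A.5 Proof of the lower bounds and of Corollary 2.3

For positive densities $p$ and $q$, we have $|p-q|\le(p+q)|\log(p/q)|$. Hence
$$\mathrm{KL}(p,q)\le\int(p-q)\log\frac pq\le\int(p+q)\log^2\frac pq. \tag{A.12}$$

**Step 1 - A hypercube.** Write $\rho=\rho_n(s)\le1$. Attach to each $\delta$ the covariance $\Sigma_\delta=I$ in the known setting, and $\Sigma_\delta=I-c\delta\delta^\top$ in the unknown setting. Choose $\delta_*$ with $\|\delta_*\|_{\Sigma_{\delta_*}}=s+\rho/2$, and put
$$\delta_\omega=\delta_*+\eta\rho\,\omega/\sqrt d,\qquad\omega\in\{-1,1\}^d.$$

The derivative of $t\mapsto t/\sqrt{1+ct^2}$ lies in $[1/C,1]$ on $[0,R+1]$. So, for a small constant $\eta$, all these parameters lie in $\mathcal S(s)$. They also satisfy $\|\delta_\omega\|\asymp s+\rho$ and $\delta_\omega^\top\delta_{\omega'}\ge0$.

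The corresponding laws are the $Q_\theta$ with $\theta=(\delta_\omega/\|\delta_\omega\|,\|\delta_\omega\|,0)\in\mathcal K$. By (A.5) with $l=0$ and by (A.12), the $n$-sample divergence between neighboring vertices is at most
$$CnJ(s+\rho)^2\eta^2\rho^2/d=C\eta^2.$$
For small $\eta$, Pinsker's inequality bounds their total variation distance by $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that every estimator of $\omega$ has expected Hamming error at least $d/4$ at some vertex.

Consider two vertices at Hamming distance $H$. Their distance up to sign is
$$\|\delta_\omega-\delta_{\omega'}\|=2\eta\rho\sqrt{H/d}\ge2\eta\rho H/d.$$
In the unknown setting, the choice of $w$ in Lemma A.4 also gives
$$\|\Sigma_{\delta_\omega}-\Sigma_{\delta_{\omega'}}\|\ge\frac c2\|\delta_\omega-\delta_{\omega'}\|\,\|\delta_\omega+\delta_{\omega'}\|\gtrsim\rho(s+\rho)H/d.$$
Rounding an estimator to its nearest vertex at most doubles its error in either pseudometric. Since the eigenvalues of $\Sigma_{\delta_\omega}$ lie in $[1/C,1]$, the lower bounds $\rho/C$ and $\rho(s+\rho)/C$ follow.

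**Step 2 - The sign.** Compare $(\delta_0,\Sigma_0)$ with $(-\delta_0,\Sigma_0)$, where $\|\delta_0\|_{\Sigma_0}=s$. By the triangle inequality, the larger of the two risks of any estimator is at least
$$s\int\min(dP^n,d\bar P^n)\ \ge\ \frac s2\exp\{-n\,\mathrm{KL}(P,\bar P)\}, \tag{A.13}$$
where the inequality is Lemma 2.6 of Tsybakov (2009). Lemma A.3 and (A.12) give $\mathrm{KL}(P,\bar P)\lesssim\nu^2$. Together with Step 1, this completes the proofs of Theorems 2.1 and 2.2.

**Step 3 - The worst case.** The function $\rho_n(s)$ is largest at $s=0$, where it has order $r_K$ or $r_U$. Moreover,
$$\sup_{s\le R}s\,e^{-n\gamma^2s^6/C}\lesssim\min\{1,(n\gamma^2)^{-1/6}\}.$$
By (2.1), $t=s+\rho_n(s)$ is at least $\rho_n(0)$. So, in the unknown setting,
$$\rho_n(s)\,t=\frac{\epsilon_0}{t(\gamma+t)}\le\rho_n(0)^2.$$
These facts give the upper bounds in Corollary 2.3. The lower bounds follow from Step 1 at $s=0$ and from Step 2 at $s=\min\{1,(n\gamma^2)^{-1/6}\}$. ∎

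### A.6 Proof of Theorem 3.1

Write $\zeta=\zeta_{n,3}$. The assumptions are equivalent to $\zeta\to0$ and $\rho_n(0)/\zeta\to0$. In particular $d/n\to0$.

(a) Here $s\to0$ and $n\kappa_3^2s^6/6\to\tau^2$, so $N$ is bounded.

The law of $\Lambda$ is invariant under linear maps, so we may compute it with $\Sigma_0=I$. Then $f:=f_{\theta_0}=k_o(sx,s^2)$, where $x\sim sB+Z$. This is a tame function of $(x,s,c)$. It vanishes identically at $c=1$, so its fourth derivative in $s$ is at most $\gamma$ times a polynomial in $|x|$. By the first line of (A.6),
$$|f-\kappa_3s^3H_3(x)/6|\le C\gamma s^4(1+|x|)^C.$$
Hence $nPf^2\to\tau^2$ and $nP|f|^3\to0$.

Next, $Pe^{-2f}=1$, and
$$|e^{-2f}-1+2f-2f^2|\le C|f|^3(1+e^{-2f}).$$
The right side has mean $2C\,P|f|^3$, because $|f|$ is even. It follows that $nPf\to\tau^2$. Lyapunov's theorem now gives $\Lambda\Rightarrow N(2\tau^2,4\tau^2)$, so $\mathbb P(\Lambda<0)\to\Phi(-\tau)$.

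Since $\rho_n(s)/s\to0$, we have $\epsilon_0=o(sJ(s))$. Thus (A.11) holds eventually for each fixed $\eta$ and $\xi$. In Proposition A.7, let $n\to\infty$, then $\eta\to0$, then $\xi\to\infty$. The limit law of $\Lambda$ has no atom at zero, so
$$\mathbb P(\operatorname{sgn}\hat m\ne\operatorname{sgn}\Lambda)\to0.$$
Finally, $\hat\Delta<s$ with probability tending to one, by (A.9). On that event a sign error occurs exactly when $\hat m<0$.

(b) By (A.9) and (A.10), the risk of the MLE is $2s\,\mathbb P(\hat m<0)+o(\zeta)$, uniformly in the parameter. Take any sequence of parameters, and pass to a subsequence along which $(s/\zeta)^3\to\tau\in[0,\infty]$.

If $\tau$ is $0$ or $\infty$, the risk is $o(\zeta)$ by the upper bounds in Theorems 2.1 and 2.2. Otherwise, by part (a), the risk divided by $\zeta$ tends to $2\tau^{1/3}\Phi(-\tau)\le K$. So the maximal risk of the MLE is at most $(K+o(1))\zeta$.

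Conversely, take $s=\tau_*^{1/3}\zeta$, where $\tau_*$ attains the maximum defining $K$. The left side of (A.13) is at least
$$s\{P^n(\Lambda<0)+\bar P^n(\Lambda>0)\}=2s\,P^n(\Lambda<0)\sim K\zeta.$$
This bounds the minimax risk from below. ∎

### A.7 Proof of Theorem 3.2

Write $\zeta=\zeta_{n,j}$, and note that $\rho_n(0)\asymp\zeta$. By reflection we may take $u=u_0=1$. Then the penalty is constant and $\hat\delta=\hat m$.

Consider a sequence of parameters with $(s/\zeta)^j\to\tau\in[0,\infty]$. If $\tau=\infty$, Theorems 2.1 and 2.2 give $\mathbb E\mathcal L^p=o(\zeta^p)$. Suppose from now on that $\tau<\infty$.

**Step 1 - Local expansion.** Put $\alpha=\lambda\sqrt{n/2}$ and $t=(m/\zeta)^j$. Terms in $\alpha$ are absent when $j=2$. By Lemma A.2,
$$\sqrt n\,\ell_\theta=\alpha\tilde A+t\tilde G$$
for tame functions $\tilde A$ and $\tilde G$ that do not depend on $n$. At $m=\lambda=0$ they equal $H_2/\sqrt2$ and $\operatorname{sgn}(\kappa_j)H_j/\sqrt{j!}$. Each has unit variance under $P_0=N(0,1)$, and they are orthogonal when both are present. Let $Z_{n,1}$ and $Z_{n,2}$ be $\sqrt n$ times the sample averages of these two polynomials.

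Over bounded parameter sets, $\tilde A$ and $\tilde G$ are Lipschitz in $(m,\lambda)$ with square-integrable Lipschitz constants. They therefore form Donsker classes (van der Vaart, 1998, Example 19.7). Asymptotic equicontinuity gives, under $P_0$ and uniformly over bounded $(\alpha,t)$,
$$n(P_n-P_0)\ell_\theta=\alpha Z_{n,1}+tZ_{n,2}+o_p(1).$$

Also $P_0e^{\ell_\theta}=1$ and $P_0\{|\ell_\theta|^3(1+e^{\ell_\theta})\}=O(n^{-3/2})$. Expanding the exponential gives $nP_0\ell_\theta=-(\alpha^2+t^2)/2+o(1)$. So, uniformly over bounded $(\alpha,t)$,
$$nP_n\ell_\theta=\alpha Z_{n,1}+tZ_{n,2}-\tfrac12(\alpha^2+t^2)+o_p(1). \tag{A.14}$$

**Step 2 - The limit of the risk.** The true parameter has $\alpha=0$ and $t\to\tau$, since $a/s\to1$ when $s>0$. By Le Cam's first and third lemmas, (A.14) also holds under the true law, with $Z_{n,2}\Rightarrow\tau+Z$.

Proposition A.6 shows that $(\hat\alpha,\hat t)$ is tight. The variable $t$ ranges over $\mathbb R$ when $j=3$ and over $[0,\infty)$ when $j$ is even. The quadratic in (A.14) is strongly concave, so
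$$\hat t=Z_{n,2}+o_p(1)\quad(j=3),\qquad\hat t=\max(Z_{n,2},0)+o_p(1)\quad(j=2,4).$$
It follows that $\mathcal L/\zeta\Rightarrow|T(\tau+Z)-\tau^{1/j}|$.

By (A.9) and (A.10), the fourth moment of $\mathcal L/\zeta$ is bounded, so its first and second moments converge. Every sequence of parameters has a subsequence of the kind considered, and every finite $\tau\ge0$ is attained by some sequence. The stated limit follows. ∎
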